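# Noisy Evidence Lets Inside Probability Computation Outrun Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) on a junction tree is the inside-outside computation of one particular probabilistic logic program. We ask whether another program for the same likelihood can be faster, and prove that the answer depends on noise in the evidence. With any positive noise, an arithmetic circuit for the network that uses subtraction can be efficiently converted into a program with exactly the required likelihood. For a two-layer network on which BP takes $2^n$ steps, this gives a program of size $O(2^{0.792n})$, whereas without noise every program takes $2^n$ steps.

## 1 Introduction

Bayesian networks (BNs) and probabilistic logic programs both compute probabilities by dynamic programming. Sato [2007] connected the two. He translated a junction tree into a PRISM program whose inside and outside probabilities are the messages of BP. The essential point is that the alternatives in this program are mutually exclusive and its conjuncts are independent, so every message is the probability of an event.

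The translation makes BP one program among many with the same likelihood. *Is it the best one?* There is good reason to expect so. An inside computation never subtracts or divides, and for such computations treewidth is known to be the barrier [Schnorr, 1976; Komarath *et al.*, 2022]. The known ways around it, such as fast matrix multiplication [Williams, 2005], depend on cancellation.

Programs have two further resources, however. The parameters of a switch sum to one, and a switch can be tried repeatedly. In this paper we prove that these resources replace subtraction as soon as each observation has some probability $\eta>0$ of being wrong. A circuit with $s$ gates $+,-,\times$ for a BN becomes a program of size $s$ times a polynomial in the number of parameters, the depth and degree of the circuit, and $\log(1/\eta)$. The program is exact for all parameter values and satisfies the exclusiveness and independence conditions. Two examples show the effect on the size of the smallest program.

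| Network | exact evidence | any fixed noise $\eta>0$ |
|---|---|---|
| $n$ binary causes, one finding for each pair | $\Omega(2^n)$ | $O(2^{0.792n})$ |
| $n$ random arrows, observed to form a tree | $2^{\Omega(n)}$ | $n^{O(1)}$ |

The difficulty is exactness. A program for a likelihood $f$ is also an algebraic proof that $0\le f\le1$, and a circuit with subtraction supplies no such proof. We obtain one by letting the program read the digits of its own parameters and then clamp the variables one at a time, each to a value with the smallest partial sum. This reduces the sign of the whole sum to the sign of a single term. The errors made on the way are themselves expectations of procedures, so they can be cancelled exactly inside the noise.

Section 2 fixes the model. Section 3 proves the conversion through a series of lemmas and then derives the table.

## 2 Background

### 2.1 Bayesian networks with noisy evidence

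Consider a BN on discrete variables $X_1,\dots,X_N$ with $m$ parameters $\theta_i(x_i\mid\pi_i)$, where $\pi_i$ lists values of the parents of $X_i$. Each table row $\theta_i(\cdot\mid\pi_i)$ is a *switch*. Let $\Theta$ be the set of parameter vectors in which every row is a distribution. The *network polynomial* [Darwiche, 2003], written without evidence indicators, is

$$\mathcal N(\theta)=\sum_x\prod_i\theta_i(x_i\mid\pi_i).$$

We regard it as a polynomial in unconstrained variables.

A nonempty set $O$ of variables is observed through sensors. The known constant $\lambda_i(x_i)$ is the probability of the reading obtained from sensor $i$ when $X_i=x_i$. The *likelihood* is the function

$$f(\theta)=\sum_x\prod_i\theta_i(x_i\mid\pi_i)\prod_{i\in O}\lambda_i(x_i)\qquad(\theta\in\Theta).$$

The evidence has *noise* $\eta\in(0,1/4]$ if every $\lambda_i(x_i)$ lies in $[\eta,1-\eta]$.

### 2.2 Programs and explanation graphs

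We use a small fragment of PRISM [Sato and Kameya, 2001]. A *program* is a list of definitions of *procedures*, each returning a value in $\{-1,0,1\}$. A definition has one of three forms.

1. Draw the value from an auxiliary switch with a fixed distribution.
2. Try a switch of the BN. Return 1 for one specified outcome and 0 otherwise.
3. Call an earlier procedure $A$. If it returns $u$, call an earlier procedure $A_u$ and return its value.

The *size* is the number of definitions. The third form contributes

$$A'(z)\Leftrightarrow\bigvee_u\bigl(A(u)\wedge A_u(z)\bigr)$$

to the explanation graph. The inside computation evaluates $\vee$ as $+$ and $\wedge$ as $\times$.

Every call uses fresh trials, and calls of the same procedure share their inside probabilities. The same happens in a probabilistic grammar when two occurrences of a nonterminal both derive the empty string. Thus disjuncts are exclusive and conjuncts are independent by construction. Sato's program needs only one trial of each switch, whereas repeated trials are essential here (see Section 4).

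For a program of size $S$, all inside and outside probabilities are computed by $O(S+m)$ additions and multiplications of nonnegative numbers. The term $m$ pays for prefix and suffix sums of the rows, which give the probability of 0 in the second form.

Our lower bounds hold for a larger class, which includes all acyclic explanation graphs. A *monotone circuit* has binary gates $+,\times$, and its inputs are parameters and nonnegative constants. It need agree with $f$ only on $\Theta$.

### 2.3 Circuits with subtraction

An *$(s,L)$-circuit* has at most $s$ binary gates $+,-,\times$, with variables, 0 and 1 as inputs. Its depth and formal degree are at most $L$. Here inputs have formal degree 1, a product adds degrees, and a sum or difference takes their maximum. Logarithms are to base 2.

## 3 Inside computation beyond belief propagation

### 3.1 Programs for signed quantities

A *coin* is a procedure that never returns $-1$. We identify it with its probability of returning 1, a function on $\Theta$. For a function $u$ on $\Theta$ and a constant $B>0$, we write

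$$u\preceq B$$

if the program built so far contains a procedure with expectation exactly $u/B$. We call $u$ *positive with scale $B$* if $u/B$ is a coin. Both statements assert that a procedure has been constructed, which is more than a numerical inequality.

**Lemma 3.1**

*(i) If $u\preceq B$ and $v\preceq B'$, then $O(1)$ further definitions give $u\pm v\preceq B+B'$, $uv\preceq BB'$, or $u\preceq B''$ for any $B''\ge B$. The same rules, without subtraction, hold for positive functions and their scales. If $u\preceq1$, then $(1+u)/2$ can be made a coin.*

*(ii) Let $A$ return $1$ and $-1$ with probabilities $p$ and $q$. For a power of two $J\ge2$, put*

$$Z=(1-p-q)^J,\qquad G=\sum_{0\le i<J}(1-p-q)^i.$$

*Then $O(\log J)$ definitions give $G\preceq J$, $pZ\preceq1/J$, and a procedure, the* race, *which returns $1,-1,0$ with probabilities $pG,qG,Z$.* □

(Proof) (i) For a sum, choose the first procedure with probability $B/(B+B')$ and the second otherwise. For a product, multiply the values of two calls. Negating the value negates the expectation, and mixing with the constant 0 enlarges the bound. For the last claim, turn a returned value $z$ into 1 with probability $(1+z)/2$.

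(ii) The race returns the first nonzero value among $J$ calls, or 0 if there is none. It is defined by repeated doubling. The bound on $G$ follows from $G=\prod_{i<\log J}(1+(1-p-q)^{2^i})$.

Finally, classify a sequence of calls as all zero, as zero except for a single 1, or as neither. The class of a concatenation is determined by the classes of its parts. Doubling therefore gives a coin for the second class among $J+1$ calls, and its probability is $(J+1)pZ$. Q.E.D.

We use (i) without further mention. The next lemma separates a signed quantity into two parts whose product is small.

**Lemma 3.2** *For a coin $x$ and an integer $T\ge1$, $O(T^2)$ definitions give coins $p$, $q$ and $p+q$ such that*

$$p-q=2x-1,\qquad pq\preceq3\cdot2^{-T}.$$ □

(Proof) We maintain a procedure that returns $1$ and $-1$ with probabilities $p$ and $q$. Initially $p=x$ and $q=1-x$.

In one round, call the procedure once and also run its race with $J=2^T$. Return 0 if the two values have opposite signs, and return the first value otherwise. The new probabilities are $p'=p(1-qG)$ and $q'=q(1-pG)$, so $p'-q'=p-q$. Since $pG+qG+Z=1$,

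$$p'q'=pq\,(pG)(qG)+q\,(pZ).$$

Now $2(pG)(qG)$ is the probability that two races give opposite signs, so $(pG)(qG)\preceq1/2$. Hence $pq\preceq B$ gives $p'q'\preceq B/2+2^{-T}$. Start with $B=1$ and perform $T$ rounds. Q.E.D.

### 3.2 Programs for digits

For coins $b_0,\dots,b_{M-1}$, define the coin $\mathrm{Gray}(b_0,\dots,b_{M-1})=\hat x_0$ by

$$\hat x_M=\frac12,\qquad \hat x_l=\frac{1+(2b_l-1)\hat x_{l+1}}2.\tag{1}$$

On Boolean values this decodes a Gray code. Digits that depend continuously on $\theta$ cannot be nearly Boolean everywhere. We therefore construct several sets of digits, each with a coin $w_k$ that tests whether it is usable.

**Lemma 3.3** *Let $c_1,\dots,c_r$ be coins, let $M\ge1$, and let $H\ge2^{M+3}$ be a power of two. Put $K=2rM$. Then $(rM\log H)^{O(1)}$ definitions give coins $w_k$ and $b_{kjl}$, for $1\le k\le K$, $1\le j\le r$ and $0\le l<M$, such that*

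$$c_j-\mathrm{Gray}(b_{kj0},\dots,b_{kj,M-1})\preceq2^{-M},\tag{2}$$

$$w_k\,b_{kjl}(1-b_{kjl})\preceq2/H,\tag{3}$$

$$F:=\frac1K\sum_k(1-w_k)\preceq\frac12.\tag{4}$$ □

(Proof) Fix $j$ and put $x_0=c_j$. For $l=0,\dots,M-1$, use Lemma 3.2 to obtain

$$p_l-q_l=2x_l-1,\qquad p_lq_l\preceq H^{-2K-1},$$

and let $x_{l+1}=p_l+q_l$.

Now also fix $l$. For $1\le i\le2K+1$, define the coin $a_i=1-(1-p_l)^{H^i}$. Lemma 3.1(ii), applied to the coin $p_l$, gives $a_i=p_lG_i$ with $G_i\preceq H^i$, and $p_l(1-a_i)\preceq H^{-i}$. Set $b=b_{kjl}=a_{2k}$. It follows that

$$(1-b)p_l\preceq1/H,\qquad bq_l\preceq1/H,\qquad a_i(1-a_{i+1})\preceq1/H.\tag{5}$$

Expanding Eq. 1 gives the identity

$$x_l-\hat x_l=\frac{2b-1}2\,(x_{l+1}-\hat x_{l+1})+(1-b)p_l-bq_l.$$

Starting from $x_M-\hat x_M\preceq1/2$, we obtain $x_0-\hat x_0\preceq2^{-M-1}+4/H$. This proves Eq. 2.

Write $\nu=(j,l)$ and put $e_{k\nu}=a_{2k+1}-a_{2k-1}$. This is the probability that the first success in a sequence of calls of $p_l$ falls in the window $(H^{2k-1},H^{2k+1}]$. A block of calls can be tested for a success by binary powering, so $e_{k\nu}$ is a coin. By Eq. 5,

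$$(1-e_{k\nu})\,b(1-b)=b\,a_{2k-1}(1-a_{2k})+(1-b)\,a_{2k}(1-a_{2k+1})\preceq2/H.$$

Thus $w_k=\prod_\nu(1-e_{k\nu})$ satisfies Eq. 3.

Finally, order the $rM$ indices $\nu$ and put $\rho_{k\nu}=\prod_{\nu'<\nu}(1-e_{k\nu'})$. Then

$$KF=\sum_\nu\sum_ke_{k\nu}\rho_{k\nu}.$$

For each $\nu$ the windows are disjoint, so the inner sum is a coin. Its procedure tests the initial block and then the windows in order. It calls $\rho_{k\nu}$ if the first success is in window $k$, and returns 0 if it is in no window. Hence $KF\preceq rM$, which is Eq. 4. Q.E.D.

### 3.3 Nonnegativity by descent

The following notion expresses the clamping of variables. An *$(s,L)$-descent* for a polynomial $g(y_1,\dots,y_r)$ is a sequence $g=g_0,g_1,\dots,g_N$ of polynomials with $(s,L)$-circuits such that

$$g_{i-1}(y)=\sum_{a=1}^{d_i}g_i(\Phi_{ia}y).\tag{6}$$

Here each $\Phi_{ia}$ is an $r\times r$ matrix of zeros and ones, $g_N$ is a monomial with positive coefficient, and $N,r,d_i\le L$.

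We need one estimate, which follows by induction on depth. If the inputs of a circuit are $\preceq B$ with $B\ge1$, then the value $v$ of a gate of depth $h$ and formal degree $D$ satisfies

$$v\preceq(2^hB)^D.\tag{7}$$

**Lemma 3.4** *Let $g$ have an $(s,L)$-descent and let $M\ge1$. There is $\Lambda=(LM)^{O(1)}$ with the following property for every $\tau>0$. Suppose that coins $w$ and $b_{jl}$ satisfy $w\,b_{jl}(1-b_{jl})\preceq\tau$, and put $\hat c_j=\mathrm{Gray}(b_{j0},\dots,b_{j,M-1})$. Then $s(LM)^{O(1)}$ further definitions give a positive $u$ with scale $2^\Lambda$ such that*

$$w\,(g(\hat c)-u)\preceq2^\Lambda\tau.$$ □

(Proof) In this proof, "poly" means $(LM)^{O(1)}$, independently of $s$ and $\tau$.

A *derivation* is a list of functions, called lines. Each line is either an axiom $b_{jl}(1-b_{jl})$ or equals $h_1u_1+h_2u_2$, where $u_1,u_2$ are earlier lines and $h_1,h_2\preceq2^{\rm poly}$. We write $v\equiv v'$ when $v-v'$ is a line. Congruences can be added. They can also be multiplied when their sides are $\preceq2^{\rm poly}$, which Eq. 7 ensures below.

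By Lemma 3.1(i), a line $v$ at depth $t$ satisfies $wv\preceq2^{t\cdot\rm poly}\tau$, at a cost of $O(1)$ definitions per line. It therefore suffices to derive $g(\hat c)\equiv u$ with $s\cdot\rm poly$ lines and polynomial depth.

*Step 1: bits.* Call a coin $b$ a *bit* if $b(1-b)\equiv0$. The constants 0 and 1 are bits. If $a,b$ are bits, then so are $1-a$ and $ab$, because

$$ab(1-ab)=b\cdot a(1-a)+a^2\cdot b(1-b).$$

Hence every Boolean function of boundedly many bits is represented by a bit. Moreover, a fixed polynomial that vanishes on a Boolean cube is a combination of the polynomials $z_i(1-z_i)$ with fixed polynomial coefficients. So a fixed identity that holds for Boolean arguments holds for bits modulo $\equiv$, with $O(1)$ lines.

*Step 2: arithmetic.* A *numeral of width $W$* is a sum $A=\sum_{-W\le i<W}2^ia_i$ of bits $a_i$. It is positive with scale $2^W$, and so is

$$2^W-A=2^{-W}+\sum_i2^i(1-a_i).$$

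For numerals $A,A'$ of width $W$, Step 1 provides the bits of a full adder and a full subtractor:

$$a_i+a_i'+\kappa_i\equiv\sigma_i+2\kappa_{i+1},\qquad a_i-a_i'-\beta_i\equiv\delta_i-2\beta_{i+1},$$

where $\kappa_{-W}=\beta_{-W}=0$. Sum these congruences with weights $2^i$. We find that $A+A'$ is congruent to a numeral of width $W+1$, and that

$$A-A'\equiv C-2^W\beta\tag{8}$$

for a numeral $C$ of width $W$ and a bit $\beta$.

If $A,A'$ have widths $W,W'$, then $AA'$ is congruent to a numeral of width $W+W'$. To see this, add the numerals $2^ia_iA'$ in increasing order of $i$. The partial sum through $i$ occupies only positions below $W'+i+1$.

It follows that on numerals of width $W$, a gate of depth $h$ and formal degree $D$ is congruent to a difference of two numerals of width $D(W+h)$.

Each $\hat c_j$ is also congruent to a numeral. Indeed, suppose that $\hat x_{l+1}$ has fractional digits $z_1,\dots,z_t,1$. By Eq. 1, the digits of $\hat x_l$ are $b_l$, then $b_lz_i+(1-b_l)(1-z_i)$ for $1\le i\le t$, and then 1. These are congruent to bits by Step 1.

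*Step 3: choosing the smaller value.* Let $y^0,y^1$ be vectors of numerals and put $v_a=g_i(y^a)$. Step 2 and Eq. 8 give $v_1-v_0\equiv C-2^W\beta$ for some polynomial $W$. Selecting digit by digit, form a vector of numerals

$$y'\equiv\beta y^1+(1-\beta)y^0.$$

Then $g_i(y')\equiv\beta v_1+(1-\beta)v_0$, by induction over the gates. Sums and differences are immediate. For products, with $\bar\beta=1-\beta$, use

$$(\beta t_1+\bar\beta t_0)(\beta z_1+\bar\beta z_0)=\beta t_1z_1+\bar\beta t_0z_0-\beta\bar\beta(t_1-t_0)(z_1-z_0).$$

Consequently

$$v_1\equiv g_i(y')+(1-\beta)C,\qquad v_0\equiv g_i(y')+\beta(2^W-C).$$

Both added terms are positive.

*Step 4: descending.* Given a vector $y$ of numerals, replace each $\Phi_{ia}y$ by a congruent vector of numerals. This increases the width by at most $r$. Apply Step 3 $d_i-1$ times, each time comparing the current choice with the next vector. We obtain $y'$ such that every $g_i(\Phi_{ia}y)$ is congruent to $g_i(y')$ plus a positive function. By Eq. 6,

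$$g_{i-1}(y)\equiv d_i\,g_i(y')+\text{a positive function}.$$

Start from the numerals for $\hat c$ and do this for $i=1,\dots,N$. The monomial $g_N$ is positive on numerals, so $g(\hat c)\equiv u$ for a positive $u$.

The arguments of the circuits always have width at most $M+1+L^2$. Hence all widths are polynomial and all scales are $2^{\rm poly}$. There are $O(L^2)$ passes through circuits of size $s$ and depth at most $L$, with polynomially many lines and definitions per gate. This gives the required size and depth. Q.E.D.

**Proposition 3.1** *Let $g$ have an $(s,L)$-descent, let $c=(c_1,\dots,c_r)$ be coins, and let $0<\epsilon\le1/2$. Put $\ell=L+\log(1/\epsilon)$. Then $s\ell^{O(1)}$ further definitions give a positive $u$ with scale $2^{\ell^{O(1)}}$ such that $g(c)-u\preceq\epsilon$.* □

(Proof) Put $M=L(L^2+1)+\lceil\log(6/\epsilon)\rceil$ and take $\Lambda$ from Lemma 3.4. Apply Lemma 3.3 with the least power of two

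$$H\ge\max\{2^{M+3},\ 12\cdot2^\Lambda/\epsilon\}.$$

Let $\hat c_k$ be the vector decoded from the $k$-th set of digits.

By Eq. 7, every gate for $g$ is $\preceq2^{L^2}$, both at $c$ and at $\hat c_k$. The identity $vz-\hat v\hat z=(v-\hat v)z+\hat v(z-\hat z)$ shows that the bound on their difference grows by a factor of at most $2^{L^2+1}$ per level. So Eq. 2 gives $g(c)-g(\hat c_k)\preceq\epsilon/6$. Lemma 3.4 with $\tau=2/H$ now gives a positive $u_k$ such that

$$w_k(g(c)-u_k)\preceq\epsilon/3.$$

The function $F$ in Eq. 4 is a coin. Hence $V=\sum_{0\le t<M}F^t$ is positive with scale $M$, and $V\preceq2$ by Eq. 4. Define the positive function

$$u=\frac VK\sum_kw_ku_k.$$

Since $V(1-F)=1-F^M$,

$$g(c)-u=F^Mg(c)+\frac VK\sum_kw_k(g(c)-u_k)\preceq2^{L^2-M}+\frac{2\epsilon}3\le\epsilon.$$

Q.E.D.

### 3.4 Programs for the exact likelihood

The error in Proposition 3.1 is a known multiple of the expectation of a procedure. This is what allows us to remove it.

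**Lemma 3.5** *Let $0<\gamma\le1/4$. Suppose that $u,u'$ are positive with scale $B\ge1$, and that*

$$e:=f-\gamma-u\preceq\gamma/4,\qquad e':=1-\gamma-f-u'\preceq\gamma/4.$$

*Then $O(\log(B/\gamma))$ further definitions give a coin equal to $f$.* □

(Proof) There is a procedure that returns $1$ and $-1$ with probabilities $p=u/(2B)$ and $q=u'/(2B)$. Run its race with the least power of two $J\ge8B/\gamma$, and let $\rho=pG$ be the coin that tests for the value 1. We have

$$(u+u')\rho=u(1-Z),\qquad u+u'=1-2\gamma-e-e'.$$

Lemma 3.1(ii) gives $uZ\preceq\gamma/4$. Therefore

$$f-\gamma-(1-2\gamma)\rho=e+uZ-(e+e')\rho\preceq\gamma.$$

Write the left side as $\gamma\mu$ with $\mu\preceq1$. Then

$$f=(1-2\gamma)\,\rho+2\gamma\cdot\frac{1+\mu}2$$

is a mixture of two coins. Q.E.D.

We now prove the main theorem.

**Theorem 3.1** *Consider a BN with $m$ parameters, and suppose that some positive integer multiple of its network polynomial has an $(s,L)$-circuit. For any evidence with noise $\eta>0$, there is a program of size*

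$$s\cdot\bigl(mL\log(1/\eta)\bigr)^{O(1)}$$

*containing a goal whose inside probability equals the likelihood $f(\theta)$ for every $\theta\in\Theta$.* □

(Proof) Let $\Delta\mathcal N$ be the multiple, and increase $L$ to at least $m$. Let $g_i$ be the part of $\Delta\mathcal N$ in which $X_1,\dots,X_i$ take their first values. Its circuit is obtained by setting inputs to 0.

Let $\Phi_{ia}$ be the permutation of the parameters that exchanges the first and $a$-th values of $X_i$ in every table mentioning $X_i$. Splitting $g_{i-1}$ according to the value of $X_i$ gives Eq. 6, and $g_N$ is a monomial. Thus Proposition 3.1 applies to $\Delta\mathcal N$. Dividing its conclusion by $\Delta$, we can apply it to $\mathcal N$.

Number the observed variables $1,\dots,k$ and put $\gamma=\eta^k$. Writing $\lambda_i$ for $\lambda_i(x_i)$, we have

$$\prod_i\lambda_i-\gamma=\sum_{i=1}^k\eta^{i-1}(\lambda_i-\eta)\prod_{j>i}\lambda_j,$$

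$$1-\gamma-\prod_i\lambda_i=(1-\gamma-\lambda_1)+\sum_{i=2}^k(1-\lambda_i)\prod_{j<i}\lambda_j.$$

Every summand is a product of weights $\mu_j(x_j)\in[0,1]$, with weight 1 for the variables it does not mention. Its expectation under the BN is $\mathcal N(c)$, where the coordinates $\mu_j(x_j)\theta_j(x_j\mid\pi_j)$ of $c$ are coins.

So each of $f-\gamma$ and $1-\gamma-f$ is a sum of $k$ such values. Apply Proposition 3.1 to all $2k$ of them with $\epsilon=\gamma/(4k)$, and then apply Lemma 3.5. The size bound follows from $\log(1/\gamma)\le m\log(1/\eta)$. Q.E.D.

### 3.5 Comparison with BP

Let $\mathrm{BN}_n$, $n\ge3$, have binary roots $X_1,\dots,X_n$ and a binary child $Y_{ij}$ of each pair $X_i,X_j$. Put $\phi_{ij}(a,b)=P(Y_{ij}=1\mid X_i=a,X_j=b)$. Each $Y_{ij}$ is reported as 1 by a sensor with error probability $\eta\in[0,1/4]$. The likelihood is

$$f_\eta=\sum_x\prod_i\theta_i(x_i)\prod_{i<j}\bigl(\eta+(1-2\eta)\phi_{ij}(x_i,x_j)\bigr).$$

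Every junction tree has a node containing all the roots, so BP takes at least $2^n$ steps for every $\eta$. Let $\omega$ be the exponent of matrix multiplication over the rationals.

**Corollary 3.1** *For every fixed $\omega'>\omega$ and every $\eta>0$, $f_\eta$ has a program of size $2^{\omega'n/3}(n\log(1/\eta))^{O(1)}$.* □

(Proof) Following Williams [2005], divide the roots into three nearly equal groups and sum out each $Y_{ij}$ locally. Every remaining factor involves at most two groups. Hence $\mathcal N=\mathrm{tr}(A_1A_2A_3)$, where the matrices have dimensions at most $2^{\lceil n/3\rceil}$ and their entries are products of $O(n^2)$ linear forms.

Take a fixed rational bilinear algorithm for matrix multiplication of exponent at most $\omega'$, clear its denominators, and recurse. This computes a positive integer multiple of $\mathcal N$ with $s=O(n^22^{\omega'n/3})$ and $L=O(n^2)$. Apply Theorem 3.1. Q.E.D.

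Since $\omega<2.376$ [Coppersmith and Winograd, 1990], the size is $O(2^{0.792n})$ for fixed $\eta$. The recently announced bound $\omega\le9/4$ [OpenAI, 2026] would give $2^{(3/4+o(1))n}$.

The outside computation yields marginals within the same bound. The program agrees with $f_\eta$ throughout $\Theta$, so $\partial f_\eta/\partial\phi_{ij}(a,b)$ is the difference between the outside probabilities of the two outcomes of that switch. Multiplying it by $\phi_{ij}(a,b)+\eta/(1-2\eta)$ gives the joint probability of $X_i=a$, $X_j=b$ and the readings.

We next show that the noise is necessary, and that the polynomial dependence on $\log(1/\eta)$ cannot be made subpolynomial.

**Theorem 3.2** *A monotone circuit with $S$ gates that equals $f_\eta$ on $\Theta$ satisfies*

$$S\ge\min\{2^n,\ \tfrac1{14}\log(1/\eta)\}.$$

*In particular, $S\ge2^n$ when $\eta=0$.* □

(Proof) We assume $\eta\le2^{-14S}$ and prove $S\ge2^n$. Call the pairs $ij$ edges and put $E=\binom n2$. The circuit depends on $4E$ leaf switches, so $S\ge4E-1\ge11$. Put

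$$t=2^{-S-1},\qquad R=2^{6S},\qquad B=2^{E+n+1},\qquad\xi=n^3B/R,\qquad\kappa=(2S\,3^E2^S)^{-1}.$$

Using $3\log n\le2n\le2E$ and $2\log S\le S$, we get $\log(n^3B^2/\kappa^2)\le9.2E+4+3S<6S$. Hence

$$\xi B<\kappa^2.\tag{9}$$

*Removing normalization.* Fix the root parameters at $1/2$. Replace each input $\phi_{ij}(a,b)$ by $(t/R)y_{ij}(a,b)$ and each complementary input by 1. Let $Q(y)$ be the output multiplied by $2^n(R/t)^E$. It has nonnegative coefficients.

The output of a circuit is a sum over *parse trees*, which unfold both children of a product and one child of a sum. A parse tree has at most $2^S$ leaves.

For $y\in[1/R,R]^{4E}$, the parameters $\phi=(t/R)y$ lie in $[\eta,t]$. So replacing $1-\phi$ by 1 increases the output by a factor of at most $(1-t)^{-2^S}\le2$. Also $\phi\le\eta+(1-2\eta)\phi\le2\phi$. Writing $y^x=\prod_{i<j}y_{ij}(x_i,x_j)$, we have on this box

$$\sum_xy^x\le Q(y)\le2^{E+1}\sum_xy^x.\tag{10}$$

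*Coefficients.* Evaluating at $y=1$ shows that the coefficients of $Q$ sum to at most $B$. Call a monomial *bad* if it is not of the form $y^x$. A bad monomial has one of the following defects.

- It contains no variable of some edge.
- It has degree at least two in the variables of some edge.
- For two edges at some vertex $i$, it contains a variable of the first with $x_i=0$ and a variable of the second with $x_i=1$.

There are fewer than $n^3$ defects. For each one, evaluate Eq. 10 with all variables of the kind named set to $1/R$ in the first case and to $R$ in the other two. Set the remaining variables to 1. This shows that the monomials with that defect have total coefficient at most $B/R$. In particular, each bad coefficient is at most $\xi$.

Next set the variables of $y^x$ to 1 and the others to $1/R$. The other monomials $y^{x'}$ contribute at most $B/R$, and the bad ones at most $(n^3-1)B/R$. So the coefficient of $y^x$ is at least $1-\xi\ge1/2$.

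*Assigning a gate to each $x$.* In a parse tree for $y^x$, each edge occurs at exactly one leaf. Choose a lowest node whose subtree contains all the edges at some vertex. As $n\ge3$, it is a product node.

This node factors $y^x$ as $\alpha_1\alpha_2\alpha_3$, corresponding to the left subtree, the right subtree and the outside. No factor contains all the edges at a vertex. For $\alpha_1$ and $\alpha_2$ this holds by the choice of the node. For $\alpha_3$ it holds because any two vertices share an edge.

For a product gate, let $I_1,I_2$ be the polynomials of its children. Let $I_3$ be its outside polynomial, that is, the derivative of $Q$ with respect to the value of the gate. Then $I_1I_2I_3$ sums the parse trees with one marked occurrence of the gate. Thus $I_1I_2I_3\le2^SQ$ coefficientwise.

Write $I[\alpha]$ for the coefficient of $\alpha$ in $I$. There are at most $S3^E$ choices of a gate and a factorization. We can therefore assign to each $x$ a gate and a factorization as above with

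$$I_1[\alpha_1]\,I_2[\alpha_2]\,I_3[\alpha_3]\ge\frac1{2S3^E}=2^S\kappa.$$

Suppose that $x\ne x'$ are assigned the same gate, with factors $\alpha_k$ and $\alpha'_k$. Choose $i$ with $x_i\ne x'_i$, and choose $k$ such that $\alpha'_k$ contains an edge at $i$. Exchange $\alpha_k$ and $\alpha'_k$. The coefficients in $Q$ of the two resulting monomials have product at least $\kappa^2$.

But $y^x\alpha'_k/\alpha_k$ mentions both values of $X_i$, so it is bad. The product is therefore at most $\xi B$, contradicting Eq. 9. Hence the $2^n$ assigned gates are distinct. Q.E.D.

With a deterministic table the gap can be much larger. Let $X_1,\dots,X_n$ be independent, with $P(X_i=j)=\theta_{ij}$ for $0\le j\le n$. Let $Y=1$ if the arrows $i\to X_i$ contain no cycle, counting loops as cycles. Then $P(Y=1)$ is the directed spanning tree polynomial $\mathrm{ST}_n(\theta)$, and a noisy report of $Y=1$ has likelihood $\eta+(1-2\eta)\mathrm{ST}_n$.

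**Corollary 3.2** *For $0<\eta\le1/4$, this likelihood has a program of size $(n\log(1/\eta))^{O(1)}$. For $\eta=0$, every monotone circuit equal to it on $\Theta$ has $2^{\Omega(n)}$ gates.* □

(Proof) Put $\mathrm{ST}_0=1$ and

$$U_k(y,t_0,t_1)=(t_1-t_0)\,\mathrm{ST}_k(y)+t_0\prod_{i=1}^k\sum_{j=0}^ky_{ij}.$$

This sums over all choices of arrows from $1,\dots,k$, with an extra factor $t_1$ for acyclic choices and $t_0$ for the others. By the matrix-tree theorem, $\mathrm{ST}_k$ is a determinant. So $U_k$ has an $(s,L)$-circuit with $s,L=n^{O(1)}$ [Mahajan and Vinay, 1997].

Split $U_k$ according to the arrow $k\to a$.

- If $a<k$, redirecting arrows into $k$ to $a$ neither creates nor destroys cycles. The contribution is $y_{ka}U_{k-1}$, with column $k$ of $y$ added to column $a$.
- If $a=k$, the contribution is $y_{kk}U_{k-1}$, with column $k$ added to column 0 and $t_1$ replaced by $t_0$.

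Store the factor $y_{ka}$ in a new coordinate $z_k$. Then the polynomials $z_{k+1}\cdots z_nU_k$, for $k=n,\dots,0$, form a descent ending in $t_1z_1\cdots z_n$. Apply Proposition 3.1 with $\epsilon=\eta/4$ at $y=\theta$, once with $(t_0,t_1)=(0,1-2\eta)$ and once with $(1-2\eta,0)$. Lemma 3.5 with $\gamma=\eta$ gives the program.

For $\eta=0$, take a monotone circuit and let $Q$ be its output when every input $\theta_{ii}$ is replaced by 1. In the original circuit, substitute $\theta_{ij}=ty_{ij}$ for $j\ne i$ and $\theta_{ii}=1-t\sum_{j\ne i}y_{ij}$. Comparing the lowest powers of $t$ shows that the lowest-degree homogeneous part of $Q$ is $\mathrm{ST}_n$.

That part has a monotone circuit of no greater size: at each sum, discard a summand whose lowest degree exceeds that of the other. Jerrum and Snir [1982] proved that a monotone circuit computing the polynomial $\mathrm{ST}_n$ has $2^{\Omega(n)}$ gates. Q.E.D.

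## 4 Conclusion

Under noisy evidence, inside computation can reproduce the savings of subtraction while every atom remains an event and the likelihood remains exact (Theorem 3.1). The junction tree program can therefore be exponentially larger than the best program (Corollary 3.1), even for a network in which exact evidence rules out any such saving (Theorem 3.2). These are bounds on arithmetic operations. The polynomial overhead is large, and we do not claim a practical algorithm or an improvement at small treewidth.

The closest earlier result is due to Hrubeš [2020]. He showed that if $g$ has degree $d$ and a small circuit, then $(1+\sum_iy_i)^d+\epsilon g$ has a small monotone circuit for sufficiently small $\epsilon$. Lemma 3.1(i) is a probabilistic form of his idea, and by itself gives a coin $1/2+\epsilon f$. There the target is a tiny perturbation of a trivial function. We reverse the proportions: the trivial part may be exponentially small. Fomin *et al.* [2016] avoid subtraction for spanning trees by using division, which an acyclic inside computation does not have.

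Chattopadhyay *et al.* [2022] proved that $\prod_i\sum_j\theta_{ij}+\epsilon\,\mathrm{ST}_n$ needs exponential monotone circuits for $\epsilon\ge2^{-cn}$, where $c>0$ is a constant. A program that tries each switch at most once per explanation can be padded with row sums, at polynomial cost, to become homogeneous of degree one in each row. Their bound then applies at any fixed $\eta$. So Corollary 3.2 needs repeated trials as well as noise.

Several tools are adapted from other work. Exact simulation of coins is the subject of Bernoulli factories [Keane and O'Brien, 1994], and our race is a truncated Bernoulli race [Dughmi *et al.*, 2017]. Gray codes for real numbers appear in [Tsuiki, 2002], and the use of several grids with disjoint gaps goes back to Kolmogorov [1957]. Steps 1 and 2 of Lemma 3.4 follow the treatment of binary arithmetic in algebraic proofs by Alekseev *et al.* [2020], where the digits are exactly Boolean. The exchange argument in Theorem 3.2 is a quantitative version of classical clique arguments [Schnorr, 1976; Komarath *et al.*, 2022].

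Our construction repeats the circuit for each set of digits, and the number of sets grows with $m$. It remains open whether this factor can be removed, so that fast matrix multiplication would already help at treewidth two.

## References

[Alekseev *et al.*, 2020] Y. Alekseev, D. Grigoriev, E. A. Hirsch, and I. Tzameret. Semi-algebraic proofs, IPS lower bounds and the τ-conjecture: Can a natural number be negative? In *Proceedings of STOC*, 2020. arXiv:1911.06738.

[Chattopadhyay *et al.*, 2022] A. Chattopadhyay, R. Datta, U. Ghosal, and P. Mukhopadhyay. Monotone complexity of spanning tree polynomial re-visited. In *Proceedings of ITCS*, 2022. arXiv:2109.06941.

[Coppersmith and Winograd, 1990] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

[Darwiche, 2003] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50, 2003.

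[Dughmi *et al.*, 2017] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Proceedings of STOC*, 2017.

[Fomin *et al.*, 2016] S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16, 2016.

[Hrubeš, 2020] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

[Keane and O'Brien, 1994] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

[Kolmogorov, 1957] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

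[Komarath *et al.*, 2022] B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proceedings of ICALP*, 2022.

[Mahajan and Vinay, 1997] M. Mahajan and V. Vinay. Determinant: Combinatorics, algorithms, and complexity. *Chicago Journal of Theoretical Computer Science*, 1997.

[OpenAI, 2026] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[Sato, 2007] T. Sato. Inside-outside probability computation for belief propagation. In *Proceedings of IJCAI*, 2007.

[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15, 2001.

[Schnorr, 1976] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2, 1976.

[Tsuiki, 2002] H. Tsuiki. Real number computation through Gray code embedding. *Theoretical Computer Science*, 284, 2002.

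[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
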